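# GANs Have Proximal Equilibria When the Discriminator Is the Wider Player

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) whose generator cannot reproduce the data may have no Nash equilibrium. Farnia and Ozdaglar proposed the *proximal equilibrium* as a replacement, and proved its existence for Wasserstein GANs with unrestricted discriminators under a convexity assumption. We study existence when both players are neural networks, and show that it depends on their relative size. Against any analytic discriminator that has $q$ weights and separates distributions, $q+1$ spare generator neurons can remove every proximal equilibrium, even if the training set is a large sample from the generator itself. Conversely, suppose the generator has $p$ weights and the discriminator mixes $p+1$ smooth networks. Then for almost every training set, each optimal generator belongs to a proximal equilibrium. No convexity or realizability is assumed, and the number $p+1$ is optimal. Finally, on finite samples with generic sample weights, a single wide ReLU discriminator of any depth yields a proximal equilibrium under spectral normalization. Under weight clipping there may be none at any width or depth.

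## 1 Introduction

A GAN [1] trains a generator $G_\theta$ against a discriminator $D$ through the problem

$$\min_{\theta\in\Theta}\ \Phi(\theta),\qquad \Phi(\theta):=\max_{D\in\mathcal D}V(\theta,D). \tag{1.1}$$

Gradient training never differentiates $\Phi$. It updates the generator against the one discriminator currently in memory. A minimizer of $\Phi$ can therefore be a resting point of training only if a single discriminator holds it in place.

Farnia and Ozdaglar [2] showed that a frozen discriminator may be unable to do so: standard GANs can lack Nash equilibria. They proposed letting the discriminator respond at a quadratic cost,

$$V^{\rm prox}_\lambda(\theta,D):=\max_{\widetilde D\in\mathcal D}\ V(\theta,\widetilde D)-\frac\lambda2\|\widetilde D-D\|^2 .$$

By [2, Proposition 2], a pair $(\theta^*,D^*)$ is a *$\lambda$-proximal equilibrium* when

$$V(\theta^*,D)\le V(\theta^*,D^*)\le V^{\rm prox}_\lambda(\theta,D^*)\quad\text{for all }\theta\in\Theta,\ D\in\mathcal D. \tag{1.2}$$

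The case $\lambda=0$ only restates (1.1), so "proximal equilibrium" will always mean (1.2) for some $\lambda>0$. Every Nash equilibrium is one. Unless stated otherwise, we use the Sobolev semi-norm of [2], $\|D\|^2=\mathbb E_P|\nabla D(X)|^2$, where $P$ is the distribution of the training data.

The existence theorems of [2] allow every Kantorovich potential as a discriminator. They also assume that the optimal potentials, or their rescaled gradients, form a convex set as $\theta$ varies. Neural networks satisfy neither hypothesis in general. This leaves open whether GANs built from neural networks have equilibria. Our answer is the following:

> *Equilibria exist generically when the discriminator is wide enough for the generator, and can fail robustly when it is not.*

We prove three groups of results.

- **Wide generators remove equilibria.** For every analytic discriminator architecture that separates distributions, finite sampling can destroy all proximal equilibria of a realizable problem (Theorem 1). For interpolating generators, the failure occurs near every data distribution whose support has interior (Theorem 2).
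- **Wide discriminators restore them, with a sharp threshold.** With $p+1$ discriminator heads, the optimal generators are exactly the equilibrium generators for almost every training set (Theorem 3). Local minimax points exist after generic weight decay (Theorem 4). Both statements fail with $p$ heads (Theorem 5).
- **The normalization matters.** On finite samples, spectral normalization gives generic existence for one fully connected network (Theorem 6), and weight clipping does not (Proposition 2).

## 2 Related Work

Earlier existence results for GANs rely on realizability, approximation or convexity. The local convergence analyses of [3, 4] start from a generator that matches the data. Arora et al. [5] obtain an approximate pure equilibrium by making the generator much larger than the discriminator. Our results show that exact equilibria favor the opposite order of sizes. Mixtures of discriminators appear in [5, 6], and [7] applies convex duality to two-layer discriminators. The convergence measure of [8] is built on the existence of proximal equilibria.

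For general sequential games, Jin, Netrapalli and Jordan [9] define local minimax points; see also [10]. They show that such points need not exist, and that global minimax points need not be stationary. They prove existence when every local maximum of the inner problem is global and locally strongly concave. Theorem 4 needs neither property.

The proximal objective is an augmented Lagrangian. Rockafellar [11] related the saddle points of augmented Lagrangians to quadratic lower bounds on a perturbed optimal value, and [12] treats semi-infinite programs. Generic second-order regularity of tame problems is developed in [13]. Lemma 3 and Theorem 4 adapt these ideas, and the count $p+1$ is familiar from first-order conditions in semi-infinite programming [14]. What we add is that the Sobolev semi-norm is dual to moving the training points, and that the equilibrium and all its responses fit inside one finite nonconvex architecture.

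The dimension count in Theorem 1 follows Sontag [15]. Theorem 6 adapts to spectral norms the parallel stacking of networks in [16] and the Carathéodory width reduction in [17].

## 3 An Initial Example on Equilibrium in GANs

We begin with the Wasserstein GAN (WGAN) [18] that was used in [2, Theorem 1] to rule out Nash equilibria.

**Proposition 1.** *Let $X\sim\mathcal N(0,\sigma^2)$ with $\sigma>1$. Let $G(Z)=wZ+u$ with $Z\sim\mathcal N(0,1)$ and $|w|\le1$, and let $\mathcal D$ consist of all 1-Lipschitz functions. This WGAN has no proximal equilibrium.*

*Proof.* See Appendix A.1.

This is consistent with [2, Theorem 3], whose hypotheses fail here. It shows that the proximal relaxation does not by itself produce an equilibrium.

## 4 Review of GAN Formulations

### 4.1 Objectives and local equilibria

From now on the generator weights lie in a compact semialgebraic set $\Theta\subset\mathbb R^p$. The weights of a discriminator $D_w:\mathbb R^d\to\mathbb R$ lie in a compact semialgebraic set $W\subset\mathbb R^q$. The objective is

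$$V(\theta,D)=\mathbb E_P[\ell_1(D(X))]+\mathbb E[\ell_2(D(G_\theta(Z)))]. \tag{4.1}$$

The WGAN has $\ell_1(u)=u$ and $\ell_2(u)=-u$. The vanilla GAN has $\ell_1(u)=\ell_2(-u)=-\log(1+e^{-u})$. An $f$-GAN has $\ell_1(u)=u$ and $\ell_2=-f^*$, and the vanilla GAN takes this form once $\ell_1$ is absorbed into the output layer. We write $P_\theta$ for the law of $G_\theta(Z)$, and call $P$ *realizable* if it equals some $P_\theta$.

A proximal equilibrium is *local* if the second inequality in (1.2) is required only for $\theta$ near $\theta^*$. Since $V^{\rm prox}_\lambda\le\Phi$, the generator of a (local) proximal equilibrium is a (local) minimizer of $\Phi$.

A pair $(\theta^*,D^*)$ is a *local minimax point* [9] if two conditions hold. First, the weights of $D^*$ locally maximize $V(\theta^*,\cdot)$. Second, for every neighborhood $\mathcal O$ of those weights, $\sup_{\mathcal O}V(\theta,\cdot)\ge V(\theta^*,D^*)$ for all $\theta$ near $\theta^*$.

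### 4.2 Tame networks

"Definable" will mean definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [19]. This structure contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. We call a GAN *tame* if $\ell_1(D_w(x))$, for $x$ in any bounded box, and the second expectation in (4.1) are continuous and definable.

This covers networks of any depth built from ReLU, tanh, GELU, softmax and similar operations. The latent vector may be finitely supported, uniform on a cube, or a Gaussian truncated to a cube, because parametric integrals of globally subanalytic functions are definable [20]. We use three standard facts [19].

- **(T1)** First-order formulas preserve definability, and a definable family of nonempty sets has a definable selection.
- **(T2)** The domain of a definable map is a finite union of $C^2$ manifolds on each of which the map is $C^2$. On an open domain, the map is thus $C^2$ outside a closed null set.
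- **(T3)** The dimension of a definable set does not increase under projection or closure. Fibers of dimension at most $j$ over a base of dimension $k$ form a set of dimension at most $j+k$. A definable set either has interior or is null.

## 5 Non-Existence of Equilibria for Wide Generators

In this section we consider the WGAN, with all distributions supported in a fixed closed ball $\mathcal X\subset\mathbb R^d$. We assume that $D_w(x)$ is analytic on $\mathbb R^q\times\mathbb R^d$ and *separates distributions*:

$$\max_{w\in W}\ \mathbb E_PD_w-\mathbb E_QD_w>0\quad\text{whenever }P\ne Q .$$

Every tanh network with biases qualifies if $W$ contains a neighborhood of the origin. Indeed, if the maximum were zero, sign symmetry and analyticity would give $\mathbb E_PD_w=\mathbb E_QD_w$ for all $w\in\mathbb R^q$. Large weights approximate indicators of half-spaces, so $P=Q$.

Let $Z$ be uniform on a cube, let $\Theta$ be convex, and write the generator in terms of its last hidden layer:

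$$G_\theta(z)=a_0+\sum_{k=1}^K a_k\,\varphi\big(\langle\omega_k,(h(z),1)\rangle\big).$$

Here $\varphi$ is analytic and not a polynomial, and $h$ is an arbitrary analytic network whose weights are also part of $\theta$. We call $G_\theta$ *non-collapsed* if its Jacobian in $z$ has rank $d$ at some interior point of the cube.

**Theorem 1.** *Let $\bar\theta$ be an interior point of $\Theta$ at which the generator is non-collapsed and $a_1=\dots=a_{q+1}=0$. For almost every value of $\omega_1,\dots,\omega_{q+1}$, the point $\bar\theta$ has a neighborhood $U$ with the following properties.*

1. *For every $P$, every $\theta\in U$ and every non-constant $D\in\mathcal D$, we have $\nabla_\theta V(\theta,D)\ne0$. Hence every local minimax point with $\theta\in U$ has a constant discriminator.*
2. *For almost every $\theta^\circ\in U$, there is a weak neighborhood of $P_{\theta^\circ}$ in which no non-realizable $P$ admits a proximal equilibrium anywhere in $\Theta\times\mathcal D$.*

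*In particular, if the training set consists of $n$ independent samples from such a $P_{\theta^\circ}$, then almost surely there is no proximal equilibrium for all large $n$.*

*Proof.* See Appendix A.3.

The population problem in the last statement is realizable, so it has a Nash equilibrium whenever $\mathcal D$ contains a constant. Theorem 1 shows that sampling error, however small, can leave no proximal equilibrium in its place.

The data need not come from the model. Call a generator *interpolating on $n'$ codes* if $Z$ is uniform on $n'$ points and the tuple of outputs ranges over all of $\mathcal X^{n'}$.

**Theorem 2.** *Let $P_0$ be any distribution whose support has nonempty interior. There are an integer $n_0$ and a weak neighborhood $\mathcal U$ of $P_0$ with the following property. If the generator is interpolating on $n'\ge n_0$ codes, and $P\in\mathcal U$ has more than $n'$ support points, then the WGAN has no proximal equilibrium.*

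*Proof.* See Appendix A.4.

Thus no fixed discriminator of this kind supports equilibria for all generators. We next determine how fast it has to grow.

## 6 Proximal Equilibrium in Multi-Head GANs

Take $\ell_1(u)=u$, which covers WGANs and $f$-GANs. An *$m$-head discriminator* consists of networks $D_{w_1},\dots,D_{w_m}$ and a trainable probability vector $\alpha$. As in [5], its objective is

$$V(\theta,D)=\sum_{j=1}^m\alpha_jV(\theta,D_{w_j}).$$

Distances are measured between the functions $\sum_j\alpha_jD_{w_j}$. For the WGAN, this is the ordinary objective of a network with $m$ parallel branches and a normalized output layer.

**Theorem 3.** *Consider a tame GAN with $p$ generator weights and $m\ge p+1$ heads. Suppose that $\nabla_xD_w(x)$ is continuous, and locally Lipschitz in $x$ uniformly in $w$. Then for every $n$ and almost every training set $(x_1,\dots,x_n)\in\mathbb R^{nd}$:*

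1. *a generator belongs to a proximal equilibrium if and only if it minimizes $\Phi$;*
2. *a generator belongs to a local proximal equilibrium if and only if it locally minimizes $\Phi$.*

*In particular, a proximal equilibrium exists with probability one when the training points are drawn independently from a density.*

*Proof.* See Appendix A.5.

The semi-norm here is $\|D\|^2=\frac1n\sum_i|\nabla D(x_i)|^2$, the one used for training in [2]. The generator may be nonsmooth, and each head may have arbitrarily many bad local maxima. Some training sets must be excluded: if two optimal generators have optimal discriminators at positive distance from each other, (1.2) cannot hold.

The idea of the proof is that $(\nabla D(x_i))_i$ is, up to scaling, the derivative of $V$ with respect to the training points. To answer a deviating generator, the discriminator plays optimally for a slightly displaced training set.

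With generic weight decay, the response can also be kept close in weight space.

**Theorem 4.** *Let $\Theta$ be convex and $m\ge p+1$. Suppose that $V(\theta,D_w)$ is continuous and definable, and that its $\theta$-gradient is continuous and uniformly Lipschitz in $\theta$. Add $\frac\kappa2|\theta-\theta_0|^2$ to the objective, with any $\kappa>0$. Then for almost every $\theta_0$, the optimal generator belongs to a pair that is both a local minimax point and a proximal equilibrium for the Euclidean distance between discriminator weights.*

*Proof.* See Appendix A.6.

For analytic networks and losses with a bounded latent vector, this applies to every compactly supported $P$, empirical or not. The number of heads cannot be lowered in either theorem.

**Theorem 5.** *For every $p\ge1$ and $n\ge p+1$, there is a tame WGAN with an affine $p$-parameter generator and single-neuron tanh heads that has the following property. On a nonempty open set of training sets of size $n$, and for every $m\le p$, there is neither a local proximal equilibrium nor a local minimax point. This remains true after adding any $C^1$ regularizer of $\theta$ with sufficiently small gradient.*

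*Proof.* See Appendix A.7.

## 7 Proximal Equilibrium in Spectrally Normalized GANs

We now consider a single fully connected discriminator with $L\ge1$ hidden layers of width $m$ and ReLU or leaky ReLU activations. We model spectral normalization [21] by requiring every weight matrix to have spectral norm at most 1. Biases are either absent, or free subject to a fixed bound on $|D(0)|$.

A ReLU network need not be differentiable at a training point, so we use the semi-norm $\|D\|^2=\frac1n\sum_iD(x_i)^2$. Genericity now refers to the sample weights $\pi$ in the empirical objective

$$V(\theta,D)=\sum_{i=1}^n\pi_i\,\ell_1(D(x_i))+\frac1{n'}\sum_{j=1}^{n'}\ell_2(D(G_\theta(z_j))). \tag{7.1}$$

**Theorem 6.** *Consider (7.1) with the vanilla or Wasserstein loss, any continuous definable generator, and any points $x_i,z_j$. Let the spectrally normalized discriminator have any depth and width $m\ge N(N+1)$, where $N=n+n'+1$. Then both equivalences of Theorem 3 hold for almost every $\pi\in(0,1)^n$. In particular, a proximal equilibrium exists.*

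*Proof.* See Appendix A.8.

An arbitrarily small random perturbation of the uniform weights therefore suffices. Width alone does not explain this result, as one sees by replacing the spectral constraint with the weight clipping of [18].

**Proposition 2.** *There is a WGAN of the form (7.1), with $p=1$ and $n=n'=2$, that has the following property. On a nonempty open set of training points and sample weights, bias-free ReLU discriminators with weights in $[-1,1]$ admit no proximal equilibrium at any width or depth.*

*Proof.* See Appendix A.9.

## 8 Consequences for Proximal Training

Proximal training [2] aims at a Nash equilibrium of $V^{\rm prox}_\lambda$. Theorems 3, 4 and 6 show that this target exists for all sufficiently small $\lambda>0$, in the respective norms.

Theorem 1 gives an obstruction for every discriminator update rule. Suppose the generator takes gradient steps on $V$ with step sizes whose sum diverges. Then the weights cannot converge to a pair with $\theta\in U$ and a non-constant discriminator, since the generator's gradient would converge to a nonzero vector.

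Our existence results are qualitative. The admissible $\lambda$ depends on the instance, and we prove no lower bound on it. Nor do we give an efficient algorithm. For general smooth minimax problems, even finding a stationary point is PPAD-hard and requires exponentially many queries [22, 23].

## References

[1] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[2] F. Farnia and A. Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124, 2020.

[3] V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. NeurIPS, 2017.

[4] L. Mescheder, A. Geiger and S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

[5] S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.

[6] F. Farnia and D. Tse. A convex duality framework for GANs. NeurIPS, 2018.

[7] A. Sahiner et al. Hidden convexity of Wasserstein GANs: interpretable generative models with closed-form solutions. arXiv:2107.05680, 2021.

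[8] S. Sidheekh, A. Aimen and N. C. Krishnan. On characterizing GAN convergence through proximal duality gap. ICML, 2021.

[9] C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML, 2020.

[10] T. Fiez, B. Chasnov and L. J. Ratliff. Convergence of learning dynamics in Stackelberg games. arXiv:1906.01217, 2019.

[11] R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control 12, 1974.

[12] J.-J. Rückmann and A. Shapiro. Augmented Lagrangians in semi-infinite programming. Math. Program. 116, 2009.

[13] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 2016.

[14] R. Hettich and K. O. Kortanek. Semi-infinite programming: theory, methods, and applications. SIAM Review 35, 1993.

[15] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 2002.

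[16] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

[17] A. Jacot, E. Golikov, C. Hongler and F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS, 2022.

[18] M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

[19] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84, 1996.

[20] R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. Duke Math. J. 156, 2011.

[21] T. Miyato, T. Kataoka, M. Koyama and Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.

[22] M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

[23] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

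[24] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. Invent. Math. 4, 1967.

[25] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 1988.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

The Wasserstein distance equals $\mathbb E|(\sigma-|w|)Z-u|$, so an equilibrium generator must have law $\mathcal N(0,1)$. Let $F$ be the standard normal distribution function and $G_u(z)=z+u$. Integration by parts gives

$$V(G_u,D)=\int D'(y)g_u(y)\,dy,\qquad g_u(y)=F(y-u)-F(y/\sigma).$$

Since $g_0(y)$ has the sign of $y$, the equilibrium discriminator must be $D^*(y)=|y|$, up to a constant.

For $u>0$, the function $g_u$ has the sign of $y$ outside $I=[0,\sigma u/(\sigma-1)]$, and $|g_u|=O(u)$ on $I$. Changing the slope of $D^*$ outside $I$ gains nothing. Let $\rho$ be the density of $X$. Maximizing pointwise over the slope on $I$ yields

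$$V^{\rm prox}_\lambda(G_u,D^*)-V(G_u,D^*)\le\int_I\frac{g_u^2}{2\lambda\rho}=O(u^3/\lambda).$$

On the other hand,

$$V(G_u,D^*)-V(G_0,D^*)=\mathbb E|Z|-\mathbb E|Z+u|=-\frac{u^2}{\sqrt{2\pi}}+O(u^4).$$

For each $\lambda>0$, a small $u$ therefore violates (1.2). ∎

### A.2 Two lemmas

**Lemma 1.** *Let $\Theta$ be convex, and let $V$, $\nabla_\theta V$ and the distance between discriminators be continuous in the weights. Then*

$$\langle\nabla_\theta V(\theta^*,D^*),\theta-\theta^*\rangle\ge0\quad\text{for all }\theta\in\Theta \tag{A.1}$$

*in each of the following cases:*

1. *$(\theta^*,D^*)$ is a local minimax point.*
2. *$(\theta^*,D^*)$ is a local proximal equilibrium, and all optimal discriminators at distance zero from $D^*$ have the same $\theta$-gradient at $\theta^*$.*

*Proof.* In the first case, suppose (A.1) fails in some direction. By continuity, $V(\cdot,D)$ then decreases in that direction at a uniform rate for all $D$ near $D^*$. These $D$ satisfy $V(\theta^*,D)\le V(\theta^*,D^*)$, which contradicts the second condition in the definition.

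In the second case, $\theta^*$ locally minimizes $V^{\rm prox}_\lambda(\cdot,D^*)$. The maximizers defining this function at $\theta^*$ are the optimal discriminators at distance zero from $D^*$. By Danskin's theorem, its directional derivative is the left side of (A.1). ∎

The next lemma gives compactness after rescaling. It is needed because discriminators can be arbitrarily close to constant.

**Lemma 2.** *Let $F:\mathbb R^s\times\mathbb R^d\to\mathbb R^d$ be analytic and not identically zero, and let $A\subset\mathbb R^s$ be compact.*

1. *There are finitely many closed cubes $B_\nu\subset\mathbb R^s$ and maps $H_\nu$, analytic near $B_\nu\times\mathbb R^d$, with $H_\nu(b,\cdot)\not\equiv0$ for every $b\in B_\nu$. Each $F(a,\cdot)$ with $a\in A$ is a nonnegative multiple of some $H_\nu(b,\cdot)$. If all $F(a,\cdot)$ are gradient fields, so are all $H_\nu(b,\cdot)$.*
2. *Suppose every point of some open ball is a limit of points $y_j\in S_j\subset\mathbb R^d$. Then for large $j$, any $F(a,\cdot)$ with $a\in A$ that vanishes on $S_j$ vanishes identically.*

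*Proof.* Take a closed cube containing $A$ in its interior. The ring of germs of analytic functions on this cube is Noetherian [24]. The Taylor coefficients at $y=0$ of the components of $F(a,y)$ are analytic in $a$. Hence finitely many nonzero ones, $c_1,\dots,c_k$, generate all the others.

We use the following form of resolution of singularities. There are finitely many analytic maps $\psi_\nu$ into the open cube, defined near closed cubes $B_\nu\subset\mathbb R^s$, such that the sets $\psi_\nu(B_\nu)$ cover $A$ and

$$c_i(\psi_\nu(b))=b^{\gamma_\nu}u_{\nu i}(b).$$

Here $b^{\gamma_\nu}$ is a monomial, the $u_{\nu i}$ are analytic, and for each $\nu$ one of them has no zero. This is [25, Theorem 4.4 and Lemma 4.7], applied to the product of the $c_i$ and their nonzero differences.

Every Taylor coefficient in $y$ of $F(\psi_\nu(b),y)$ is thus divisible by $b^{\gamma_\nu}$. Divisibility by a monomial means that certain $b$-derivatives vanish on coordinate hyperplanes. By analyticity in $y$, the same derivatives of $F(\psi_\nu(b),y)$ vanish for all $y$. Therefore

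$$H_\nu(b,y)=F(\psi_\nu(b),y)/b^{\gamma_\nu}$$

is analytic, and one of its Taylor coefficients in $y$ never vanishes. We add the maps $-H_\nu$ to the list. If $F$ is curl-free in $y$, so is $H_\nu$, by continuity from the dense set where $b^{\gamma_\nu}\ne0$. This proves part 1.

If part 2 failed, then along a subsequence we would have a fixed $\nu$ and $b_j\to b$ with $H_\nu(b_j,\cdot)=0$ on $S_j$. Then $H_\nu(b,\cdot)$ would vanish on a ball, and hence everywhere. ∎

Apply part 2 to $F=\nabla D_w-\nabla D_{w'}$. If $P_j$ converges weakly to a distribution whose support has interior, then for large $j$, discriminators at Sobolev distance zero under $P_j$ differ by a constant. Lemma 1 gives the following consequence in the setting of Section 5.

**(S)** *For such a sequence and all large $j$, every proximal equilibrium for $P_j$ satisfies (A.1).*

### A.3 Proof of Theorem 1

Apply Lemma 2 to $F(w,y)=\nabla D_w(y)$, so that $s=q$. Let $B$ be the disjoint union of the cubes, and write $H(b,\cdot)=\nabla f_b$ for $b\in B$. Set $E_b(\theta)=\mathbb E f_b(G_\theta(Z))$. For every non-constant $D\in\mathcal D$, the gradient $\nabla_\theta V(\cdot,D)$ is a negative multiple of some $\nabla E_b$.

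**Part 1.** The function $G_{\bar\theta}$ does not depend on $\omega_1,\dots,\omega_{q+1}$. For $k\le q+1$, the gradient of $E_b$ with respect to $a_k$ at $\bar\theta$ equals $\Lambda_b(\omega_k)$, where

$$\Lambda_b(\omega)=\mathbb E\big[H(b,G_{\bar\theta}(Z))\,\varphi(\langle\omega,(h(Z),1)\rangle)\big].$$

This function is analytic in $(b,\omega)$.

**Claim:** $\Lambda_b\not\equiv0$ for every $b$.

Suppose $\Lambda_b\equiv0$. Write $\omega=(v,c)$ and differentiate repeatedly in $v$ at $v=0$. No derivative of $\varphi$ vanishes identically, so $H(b,G_{\bar\theta}(Z))$ is orthogonal to every polynomial in $h(Z)$. It is also a continuous function of the bounded vector $h(Z)$, so it vanishes almost surely. The support of $P_{\bar\theta}$ has interior, and hence $H(b,\cdot)\equiv0$. This contradicts Lemma 2 and proves the claim.

Let $r$ be the dimension of $\omega$, and restrict each $\omega_k$ to a bounded box. By the claim and (T3), the definable set

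$$\{(b,\omega_1,\dots,\omega_{q+1}):\Lambda_b(\omega_k)=0\text{ for all }k\}$$

has dimension at most $q+(q+1)(r-1)<(q+1)r$. Its projection to the $\omega$-coordinates is null. So for almost every choice of these weights, $\nabla E_b(\bar\theta)\ne0$ for all $b$.

By compactness of $B$, the same holds on an open ball $U\subset\Theta$ around $\bar\theta$. We shrink $U$ so that all its generators are non-collapsed. Part 1 now follows from Lemma 1.

**Part 2.** We must also exclude equilibria at distant weights that produce the same distribution. Define

$$\Sigma=\{\theta\in\Theta:\ \text{for some }b\in B,\ \langle\nabla E_b(\theta),\theta'-\theta\rangle\le0\text{ for all }\theta'\in\Theta\}.$$

This set is compact, definable and disjoint from $U$. Let $U'$ consist of those $\theta\in U$ with $P_\theta=P_{\theta'}$ for some $\theta'\in\Sigma$. By separation, equality of these laws is equivalent to equality of the expectations of all $D_w$. Hence $U'$ is definable.

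**Claim:** $U'$ is null.

Otherwise (T1)–(T3) give an open subset of $U$ and a $C^1$ map $\psi$ from it to $\Sigma$ with $P_{\psi(\theta)}=P_\theta$. Fix $\theta$ in this subset, and let $b$ witness that $\psi(\theta)\in\Sigma$. The function

$$\theta'\mapsto\langle\nabla E_b(\psi(\theta)),\psi(\theta')-\psi(\theta)\rangle$$

has a maximum at $\theta$, so its gradient vanishes there. Since $E_b=E_b\circ\psi$, that gradient is $\nabla E_b(\theta)$. This contradicts $\theta\in U$ and proves the claim.

Fix $\theta^\circ\in U\setminus U'$. Suppose that non-realizable distributions $P_j\to P_{\theta^\circ}$ have proximal equilibria $(\theta_j,D_j)$, and let $\Phi_j$ be their worst-case objectives. By separation $\Phi_j(\theta_j)>0$, so $D_j$ is non-constant. By (S), $\theta_j\in\Sigma$ for large $j$.

The quantity $\max_w(\mathbb E_PD_w-\mathbb E_QD_w)$ is weakly continuous in $(P,Q)$, and $\Phi_j(\theta_j)\le\Phi_j(\theta^\circ)\to0$. So any limit point $\theta'\in\Sigma$ of the $\theta_j$ satisfies $P_{\theta'}=P_{\theta^\circ}$. This contradicts $\theta^\circ\notin U'$.

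Finally, the empirical distributions converge weakly to $P_{\theta^\circ}$ almost surely. They eventually have disconnected support, whereas every $P_\theta$ has connected support. They are therefore non-realizable. ∎

### A.4 Proof of Theorem 2

Suppose the theorem fails. Then there are $P_j\to P_0$ and $n'_j\to\infty$ with proximal equilibria, where $P_j$ has more than $n'_j$ support points. Let $Q_j$ and $D_j$ be the equilibrium law and discriminator. Condition (1.2) does not depend on how the generator is parameterized, so we use its outputs as parameters.

Some sequence of uniform $n'_j$-point distributions converges to $P_0$. The optimal values therefore tend to zero, and separation gives $Q_j\to P_0$.

The argument for (S) applies to these generators as well. Thus $\nabla D_j$ vanishes at every atom of $Q_j$ in the interior of $\mathcal X$. These atoms approach every point of a ball inside the support of $P_0$. By Lemma 2, $D_j$ is constant for large $j$. Since $D_j$ is optimal, separation forces $Q_j=P_j$, which is impossible by counting support points. ∎

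### A.5 Proof of Theorem 3

We first treat a general objective $V(\theta,D,t)$ that depends on an instance $t$ in an open box $T\subset\mathbb R^k$. Assume that $V$ is continuous and definable, with discriminator weights in a compact set. Assume also that $\xi(D,t)=\nabla_tV$ is independent of $\theta$, continuous, bounded by $\Gamma$, and $M$-Lipschitz in $t$. Let $\Phi(\theta,t)=\max_DV(\theta,D,t)$ and

$$\Xi(\theta,t)=\{\xi(D,t):V(\theta,D,t)=\Phi(\theta,t)\}.$$

**Lemma 3.** *Suppose that $\Xi(\theta,t)$ is convex for all $\theta$ and all $t$ in an open set $T_0\subset T$ of full measure. Then for almost every $t$, each (local) minimizer of $\Phi(\cdot,t)$ belongs to a (local) proximal equilibrium for the distance $|\xi(D,t)-\xi(D',t)|$.*

*Proof.* Let $\Theta'$ range over the nonempty intersections of $\Theta$ with closed balls of rational center and radius. This countable family includes $\Theta$. Each function $\Psi(t)=\min_{\Theta'}\Phi(\cdot,t)$ is definable. By (T2), for almost every $t\in T_0$ each of them is $C^2$ near $t$.

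Fix such a $t$ and a local minimizer $\theta^*$. Choose a neighborhood $\Theta'$ from the family on which $\theta^*$ is a minimizer, taking $\Theta'=\Theta$ in the global case. Put $\eta=\nabla\Psi(t)$, so that $|\eta|\le\Gamma$. There are $C$ and a closed ball in $T_0$, with center $t$ and radius $r$, such that

$$\Phi(\theta,s)\ge\Psi(t)+\langle\eta,s-t\rangle-\frac C2|s-t|^2 \tag{A.2}$$

for all $\theta\in\Theta'$ and all $s$ in the ball. Take $J>\max(C+M,\,4\Gamma/r)$.

Given $\theta\in\Theta'$, let $s$ minimize

$$\Phi(\theta,s)-\langle\eta,s-t\rangle+\frac J2|s-t|^2$$

over the ball, and put $\tau=|s-t|$. Comparison with $s=t$ gives $\tau\le4\Gamma/J<r$, so $s$ is interior. By Danskin's theorem, $\eta-J(s-t)$ lies in the convex hull of $\Xi(\theta,s)$, which is $\Xi(\theta,s)$ itself. Hence some $D_\theta$ is optimal at $(\theta,s)$ and has $\xi(D_\theta,s)=\eta-J(s-t)$.

Taylor's inequality and (A.2) give

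$$V(\theta,D_\theta,t)\ge\Phi(\theta,s)+\langle\eta-J(s-t),\,t-s\rangle-\frac M2\tau^2\ \ge\ \Psi(t)+\frac J2\tau^2. \tag{A.3}$$

Moreover,

$$|\xi(D_\theta,t)-\eta|\le(J+M)\tau\le2J\tau. \tag{A.4}$$

For $\theta=\theta^*$, the left side of (A.3) is at most $\Psi(t)$, so $\tau=0$. Thus $D^*=D_{\theta^*}$ is optimal against $\theta^*$ and has $\xi(D^*,t)=\eta$. With $\lambda=1/(4J)$, (A.3) and (A.4) yield

$$V(\theta,D_\theta,t)-\frac\lambda2|\xi(D_\theta,t)-\xi(D^*,t)|^2\ge\Psi(t)=V(\theta^*,D^*,t)$$

for every $\theta\in\Theta'$. This is (1.2). ∎

To prove the theorem, let $t=(x_1,\dots,x_n)$ range over an arbitrary bounded open box, so that $k=nd$. Then $\xi(D,t)=(\nabla D(x_i)/n)_i$, and the distance in Lemma 3 is a constant multiple of the Sobolev distance. It remains to check convexity.

Let $\Xi_1(\theta,t)$ be the set of vectors $\xi$ of optimal single heads. Let $S$ be the definable set of pairs $(\theta,t)$ at which the affine hull of $\Xi_1$ has dimension greater than $p$.

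Fix $\theta$. By (T2), the fiber $S_\theta$ is a finite union of manifolds on which $\Phi(\theta,\cdot)$ is $C^1$. Let $t$ lie on one of them, of dimension $j$. For each optimal head $D_w$, the function $\Phi(\theta,\cdot)-V(\theta,D_w,\cdot)$ is nonnegative and vanishes at $t$. Hence all elements of $\Xi_1(\theta,t)$ have the same component tangent to the manifold. Their affine hull has dimension at most $k-j$, so $j\le k-p-1$.

By (T3), $\dim S\le k-1$, and the closure of its projection to $T$ is null. Let $T_0$ be the complement of this closure. For $t\in T_0$ and every $\theta$, Carathéodory's theorem writes each point of the convex hull of $\Xi_1(\theta,t)$ as a mixture of $p+1$ of its points. Since $m\ge p+1$, the set $\Xi(\theta,t)$ equals this convex hull.

Lemma 3 now applies. The converse implications were noted in Section 4.1. ∎

### A.6 Proof of Theorem 4

Absorb $\kappa|\theta|^2/2$ into $V$. Up to a constant, the objective is $V-\langle u,\theta\rangle$ with $u=\kappa\theta_0$. Let $M>0$ be a Lipschitz constant of $\nabla_\theta V$, and identify each discriminator with its weight vector. Define the concave function

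$$\Psi(u)=\min_\theta\ \Phi(\theta)-\langle u,\theta\rangle,$$

and let $\theta(u)$ be a minimizer.

By Danskin's theorem and the minimax theorem, some convex combination $g$ of the $\theta$-gradients of optimal heads satisfies $\langle g-u,\theta-\theta(u)\rangle\ge0$ for all $\theta\in\Theta$. By Carathéodory's theorem, $g=\nabla_\theta V(\theta(u),D(u))$ for an optimal $(p+1)$-head discriminator $D(u)$. Consequently,

$$V(\theta,D(u))\ge\Phi(\theta(u))+\langle u,\theta-\theta(u)\rangle-\frac M2|\theta-\theta(u)|^2. \tag{A.5}$$

Choose $\theta(\cdot)$ and $D(\cdot)$ definably. For almost every $u$, these maps and $\Psi$ are $C^2$ near $u$. Fix such a $u$. For nearby $u'$, the minimizer is unique and equals $-\nabla\Psi(u')$, so its Jacobian is positive semidefinite. The map

$$u'\mapsto\theta(u')+(u'-u)/M$$

is therefore a local diffeomorphism at $u$. Every $\theta\in\Theta$ near $\theta(u)$ is the image of some $u'$ with $|u'-u|=O(|\theta-\theta(u)|)$. Applying (A.5) at $u'$ gives

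$$V(\theta,D(u'))-\langle u,\theta\rangle\ \ge\ \Phi(\theta(u'))-\langle u,\theta(u')\rangle+\frac{|u'-u|^2}{2M}\ \ge\ \Psi(u)+\frac{|u'-u|^2}{2M}.$$

Also $|D(u')-D(u)|\le C|u'-u|$ for some $C>0$. Hence $(\theta(u),D(u))$ is a local minimax point, and (1.2) holds near $\theta(u)$ for $\lambda\le1/(MC^2)$.

Away from $\theta(u)$, uniqueness and compactness show that $\Phi(\theta)-\langle u,\theta\rangle$ exceeds $\Psi(u)$ by a fixed positive amount. The discriminator weights are bounded, so (1.2) holds there too after decreasing $\lambda$. ∎

### A.7 Proof of Theorem 5

Let $d=p+1$ and $\varphi=\tanh$, and let $\mathbf 1$ be the all-ones vector. The heads are $\varphi(\langle w,x\rangle)$ with $\|w\|_1\le1$. Choose $y_1,\dots,y_n$ that span $\mathbf 1^\perp$ and sum to zero. For small $s>0$, put $R=s^{3/2}$ and

$$x_l=-\tfrac14\mathbf 1+sy_l,\qquad G_\theta(z)=-\tfrac12\mathbf 1+\theta+\varepsilon z,\qquad\Theta=\{\theta\in\mathbf 1^\perp:|\theta|\le R\},$$

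with $Z$ uniform on $[-1,1]^d$. Write $g(\theta,w)=V(\theta,D_w)$. We first take $\varepsilon=0$ and establish three facts for small $s$.

**(a)** *Every partial derivative of $g$ in $w$ is positive.* As $s\to0$, each converges uniformly to $\frac12\varphi'(t/2)-\frac14\varphi'(t/4)$, where $t=\langle w,\mathbf 1\rangle\in[-1,1]$. This is positive because $\varphi'(t/2)>3/4$ and $\varphi'\le1$.

**(b)** *On the probability simplex, $g(\theta,\cdot)$ is strictly convex.* For a unit vector $v\perp\mathbf 1$,

$$\partial_v^2g=\frac{s^2}n\sum_l\varphi''\big(-\tfrac14+s\langle w,y_l\rangle\big)\langle v,y_l\rangle^2+O(R^2).$$

This is positive because $\varphi''(-1/4)>0$ and $R^2=s^3$.

By (a) and (b), every local maximizer of $g(\theta,\cdot)$ is a coordinate vector $e_i$. At such a vertex, the derivative along every edge of the $\ell_1$-ball is strictly negative. This follows from (b) for the edges toward $e_j$, and from (a) for those toward $-e_j$. Hence

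$$g(\theta',w)\le g(\theta',e_i)\quad\text{for all }(\theta',w)\text{ near }(\theta,e_i). \tag{A.6}$$

**(c)** *If $|\theta|=R$ and $e_i$ is a local maximizer, then $\theta_i<-R/(2d)$.* Since $\sum_ly_l=0$,

$$\langle\nabla_wg(\theta,e_i),e_j-e_i\rangle=\varphi'\big(-\tfrac12+\theta_i\big)(\theta_i-\theta_j)+O(s^2).$$

A vector of norm $R$ whose coordinates sum to zero has a coordinate $\theta_j\le-R/d$. If $\theta_i\ge-R/(2d)$, the displayed derivative is positive, because $R\gg s^2$.

These facts rest on strict derivative inequalities over compact sets. They persist for small $\varepsilon>0$ and all nearby training sets.

Now fix $\theta^*$, and let $I$ index at most $p$ locally maximal vertices. There is a feasible direction $v$ with $|v|\le1$ and $v_i\ge1/(2d)$ for all $i\in I$. If $|\theta^*|=R$, take $v=-\theta^*/R$ and use (c). Otherwise take $v=\mathbf 1/d-e_j$ with $j\notin I$. Along $v$, every $g(\cdot,e_i)$ with $i\in I$ has derivative at most $-c$, for a constant $c>0$ independent of $\theta^*$. A regularizer whose gradient has norm less than $c$ does not change this sign, and does not affect (a)–(c).

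Suppose $(\theta^*,D^*)$ is a local minimax point with value $V^*$. No head has value above $V^*$, since mixture weight could be shifted to it. Every head with value $V^*$ is a local maximizer of $g(\theta^*,\cdot)$, since otherwise we could improve it slightly and, if necessary, give it a small weight. These heads occupy at most $p$ vertices. After a small step along $v$, (A.6) shows that all heads near them have value below $V^*$. The same holds near the remaining heads by continuity. Thus every discriminator in a fixed neighborhood of $D^*$ has value below $V^*$, a contradiction.

Suppose instead that $(\theta^*,D^*)$ is a local proximal equilibrium. Every optimal discriminator has the form $\sum_i\beta_i\varphi(\langle e_i,x\rangle)$, with $\beta$ supported on at most $p$ maximal vertices. Its gradient at a single training point determines $\beta$. Lemma 1 therefore applies, and the direction $v$ contradicts (A.1). ∎

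### A.8 Proof of Theorem 6

**Lemma 4.** *On any $N$ points, the value vectors of spectrally normalized networks of a given depth and width $m\ge N(N+1)$ form a convex set.*

*Proof.* Let $D',D''$ be two such networks and let $\tau\in[0,1]$. Place them side by side.

- In the first layer, stack $\sqrt\tau\,W_1'$ above $\sqrt{1-\tau}\,W_1''$.
- In the middle layers, use block-diagonal matrices.
- Scale the hidden biases of the two blocks by $\sqrt\tau$ and $\sqrt{1-\tau}$.
- Use the output row $(\sqrt\tau\,W'_{L+1},\sqrt{1-\tau}\,W''_{L+1})$, and the corresponding convex combination of the output biases.

All spectral norms are at most 1. By positive homogeneity of the activation, this network of width $2m$ computes $\tau D'+(1-\tau)D''$.

We now reduce the hidden layers in order. In layer $l$, project the rows of $W_l$ onto the span of the $N$ inputs to that layer. This changes no value at the $N$ points and does not increase the norm. Let $r_j$ be the row of neuron $j$, and let $o_j\in\mathbb R^N$ list its outputs.

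The pairs $(r_jr_j^\top,o_jo_j^\top)$ lie in a space of dimension at most $N(N+1)$. By Carathéodory's theorem for cones, there are $c_j\ge0$, at most $N(N+1)$ of them nonzero, with

$$\sum_jc_jr_jr_j^\top=\sum_jr_jr_j^\top,\qquad\sum_jc_jo_jo_j^\top=\sum_jo_jo_j^\top.$$

Multiply the row and bias of neuron $j$ by $\sqrt{c_j}$, and delete the neurons with $c_j=0$. The first identity shows that the spectral norm is unchanged. The second shows that the $N$ new activation vectors have the same Gram matrix as the old ones. So a linear map $O$ of norm at most 1 sends the new vectors to the old ones. Replacing $W_{l+1}$ by $W_{l+1}O$ preserves all later values. At the end, pad each layer with zero neurons. ∎

Apply Lemma 4 to the training points, the generated points and the origin. Including the origin preserves the bound on $|D(0)|$.

We may also take the biases to be bounded. Fix a ball containing these points for every $\theta$, and go through the layers in order. If a pre-activation has no zero on the ball, the activation is linear on its range. Shift its bias until a zero appears, and correct the biases of the next layer. This bounds the hidden biases, and the bound on $|D(0)|$ then bounds the output bias. So the weight set can be taken compact and semialgebraic.

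We use Lemma 3 with $t=\pi$. Then $\xi(D)=(\ell_1(D(x_i)))_i$ and $M=0$. Let $D',D''$ be optimal at $(\theta,\pi)$. Lemma 4 provides an admissible $D$ that agrees with $\tau D'+(1-\tau)D''$ on all the points. By concavity of the losses, each term of (7.1) at $D$ is at least the corresponding average of its values at $D'$ and $D''$. The sum cannot exceed the optimum, so equality holds in every term.

Since all $\pi_i>0$, the discriminator $D$ is optimal and $\xi(D)=\tau\xi(D')+(1-\tau)\xi(D'')$. Thus $\Xi(\theta,\pi)$ is always convex, and Lemma 3 applies.

Finally, $\ell_1'$ is bounded below by a positive constant on the bounded range of the discriminators. Hence $\|D-D'\|\le C|\xi(D)-\xi(D')|$, and the equilibrium holds for the stated semi-norm with a smaller $\lambda$. ∎

### A.9 Proof of Proposition 2

Let $d=1$, and let $G_\theta(z)=z/2+\theta|z|$ with $|\theta|\le1/4$. The latent codes are $1$ and $-\sqrt2$. Take $(x_1,x_2,\pi_1,\pi_2)$ near $(1,-1,\frac12,\frac12)$.

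A bias-free ReLU network on $\mathbb R$ has the form $D(x)=\alpha\max(x,0)+\beta\max(-x,0)$. Hence $V=\alpha A(\theta)+\beta B(\theta)$, where

$$A(\theta)=\pi_1x_1-\tfrac12\big(\tfrac12+\theta\big),\qquad B(\theta)=\pi_2|x_2|-\tfrac{\sqrt2}2\big(\tfrac12-\theta\big).$$

Let $k_+$ and $k_-$ count the positive and negative weights in the first layer. Each further hidden layer multiplies the $\ell_1$-norm of the activations by at most $m$. Therefore

$$|\alpha|\le m^{L-1}k_+,\qquad|\beta|\le m^{L-1}k_-,\qquad k_++k_-\le m.$$

The pairs $(\pm m^L,0)$ and $(0,\pm m^L)$ are attained, so $\Phi=m^L\max(|A|,|B|)$.

The function $A$ is decreasing and $B$ is increasing. At the reference instance they cross at $\theta\approx0.086$, with common value about $0.207$. So for all nearby instances, and independently of $m$ and $L$, the unique minimizer $\theta^*$ of $\Phi$ is an interior point with $A(\theta^*)=B(\theta^*)>0$.

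An optimal discriminator there has $\alpha+\beta=m^L$. This forces $(\alpha,\beta)=m^{L-1}(k_+,k_-)$ with $k_++k_-=m$. Since $\sqrt2$ is irrational,

$$\partial_\theta V=\tfrac12m^{L-1}(\sqrt2\,k_--k_+)\ne0 .$$

The values of $D$ at $x_1,x_2$ determine $(\alpha,\beta)$, and so do its derivatives there. Lemma 1 thus rules out a proximal equilibrium for both the semi-norm of Section 7 and the Sobolev semi-norm. ∎
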